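# Non-saturating bidirectional GAN training as divergence maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an optimal critic, the non-saturating loss for generative adversarial networks (GANs) gives a strong learning signal and also descends an f-divergence. Bidirectional GANs apply the same loss to two trainable distributions. We show that it can then perform exact gradient *ascent* on the Jensen-Shannon divergence. In a linear Gaussian model it starts from an arbitrarily good fit and drives every f-divergence to its supremum. We then consider all training rules that weight samples by their critic values. Each is either locally an f-GAN rule or able to follow any prescribed vector field while every f-divergence stays constant. It follows that a strong signal and divergence minimization are compatible only when the batch size is at least of order $1/(1-\mathrm{TV}(p,q))$, which can be exponential in the dimension. A normalized form of the saturating loss attains this bound up to a constant.

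## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a generator distribution $q$ to a distribution $p$ with the help of a critic that tells them apart. The original loss descends the Jensen-Shannon divergence, but its gradient fades when $p$ and $q$ barely overlap. The usual remedy is to swap the real and fake labels in the generator's loss.

Shannon et al. (2020) showed that this *non-saturating* scheme still descends a divergence, the softened reverse KL. With an optimal critic, every smooth generator loss that rewards higher critic values descends some f-divergence (Yi et al., 2023). So when $p$ is fixed, saturation can be removed without giving up an objective.

In the bidirectional GANs ALI (Dumoulin et al., 2017) and BiGAN (Donahue et al., 2017), an encoder makes $p$ trainable too. Both methods swap the labels on both sides. We ask whether the divergence minimization result extends to this setting, either for the usual loss or for a better one. We keep the critic unrestricted and exactly optimal throughout.

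Our first result is that the usual loss can maximize the divergence (§3). We show this for a linear Gaussian encoder and decoder, and for Gaussian samplers with learned noise levels whose means cannot be matched.

Our main result is a sharp limit on every alternative (§4). We define the *gain* of a minibatch rule, a number in $[0,1]$ that measures the strength of the signal reaching the weaker side. The non-saturating loss has gain at least $1/2$. If a rule with batch size $n$ descends any functional of $(p,q)$ whatsoever, its gain is at most
$$\min\{1,\ n(1-\mathrm{TV}(p,q))\}.$$
An explicit rule descends Jensen-Shannon with at least one third of this gain.

We compare these results with earlier work in §5.

## 2 Bidirectional GAN training

This section sets out the training dynamics and the facts we use about f-divergences.

### 2.1 Formulation

In a bidirectional GAN, $p_\theta$ is the joint law of a data point $x$ and its code $z$, and $q_\lambda$ is the joint law of a decoded point $x$ and the prior sample $z$ behind it.

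More generally, a *model* is a pair of samplers $G_\theta(\eta)\sim p_\theta$ and $H_\lambda(\xi)\sim q_\lambda$ with separate parameters and fixed noise distributions. The densities are smooth and positive on $\mathbb R^K$, or on finitely many labeled copies of it. We assume that expectations may be differentiated under the integral sign. In our examples this follows from dominated convergence.

Every model can be realized as a bidirectional GAN. Identify its sample space smoothly with an open subset of a torus, and let the data and prior be uniform on the torus. Encode by $z=x+G_\theta(\eta)$ and decode by $x=z-H_\lambda(\xi)$. Under both joint laws, $x$ is uniform and independent of $z-x$. The density ratio, all f-divergences and the dynamics below are therefore those of the original model.

The optimal critic is $d=\log p-\log q$. Training follows
$$\dot\theta=-\mathbb E\big[\alpha(d)\,\nabla_\theta\, d(G_\theta(\eta))\big],\qquad \dot\lambda=\mathbb E\big[\beta(d)\,\nabla_\lambda\, d(H_\lambda(\xi))\big],\tag{1}$$
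where the function $d$ is held fixed during differentiation. The *weights* $\alpha$ and $\beta$ are given by the slopes of the two losses at the sample's critic value. We write $\tau$ for time.

### 2.2 Properties of f-divergences

Let $D_f(p,q)=\mathbb E_q[f(p/q)]$, with $f''>0$ and $f(1)=f'(1)=0$. The gradient matching property (Shannon et al., 2020; Shen et al., 2020) says that (1) is gradient descent on $D_f$ when
$$\alpha(\log u)=u f''(u),\qquad \beta(\log u)=u^2f''(u).\tag{2}$$
Each half of (2) gives the corresponding partial gradient on its own. Write $m=(p+q)/2$ and let $\sigma$ be the logistic sigmoid. We need three cases:

- $\mathrm{KL}(p\|q)$ has $\alpha=1$.
- $\mathrm{KL}(q\|p)$ has $\beta=1$.
- The scaled Jensen-Shannon divergence $J=2\mathrm{KL}(p\|m)+2\mathrm{KL}(q\|m)$ has $\alpha=2\sigma(-d)$ and $\beta=2\sigma(d)$. This is *saturating* training.

The *overlap* of $p$ and $q$ is $\omega=\int\min\{p,q\}=1-\mathrm{TV}(p,q)$. The supremum of $D_f$ over all pairs is $f(0+)+\lim_{u\to\infty}f(u)/u$, which may be infinite (Vajda, 1972). If $\omega\to0$ then $D_f$ tends to this supremum, by data processing applied to the indicator of $\{p>q\}$.

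Following Shannon et al., the *pushforward plot* is the pair $(\tilde p,\tilde q)$ of laws of $d$ under $p$ and $q$. It satisfies $\tilde q(r)=e^{-r}\tilde p(r)$, and it determines $\omega$ and every f-divergence.

## 3 Non-saturating bidirectional training

Here we work out what the label swap does when both sides move, and give two settings in which it maximizes the divergence.

### 3.1 The effect of swapping labels

Non-saturating training uses $\alpha=2\sigma(d)$ and $\beta=2\sigma(-d)$. Since $\sigma(d)+\sigma(-d)=1$, the three cases above give
$$\dot\theta=-\nabla_\theta\big[2\mathrm{KL}(p\|q)-J\big],\qquad \dot\lambda=-\nabla_\lambda\big[2\mathrm{KL}(q\|p)-J\big].\tag{3}$$
The second bracket is the softened reverse KL, $4\mathrm{KL}(m\|p)$. The first is its reversal, $4\mathrm{KL}(m\|q)$. The two sides therefore descend different divergences.

The discrepancy has a simple form. Put $a(d)=2\log(2\sigma(d))$ and $b(d)=-2\log(2\sigma(-d))$, so that $a+b=2d$ and $b-a=4\log\cosh(d/2)$. A variation of $p$ and $q$ changes $J$ by
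$$\int a\,\delta p-b\,\delta q=\int d\cdot\delta(p-q)-4\int\log\cosh(d/2)\,\delta m .\tag{4}$$
With the critic fixed, it changes the non-saturating loss by
$$\int b\,\delta p-a\,\delta q=\int d\cdot\delta(p-q)+4\int\log\cosh(d/2)\,\delta m .$$
Thus swapping labels keeps the derivative of $J$ with respect to the difference $p-q$ and reverses its derivative with respect to the mixture $m$. When $p$ is fixed these two variations are tied together. When both sides move, the reversed term can dominate.

### 3.2 A linear Gaussian example

Let the data and prior be $\mathcal N(0,1)$. Use the variance-preserving encoder and decoder
$$z=\kappa+\theta x+\sqrt{1-\theta^2}\,\eta,\qquad x=\kappa+\lambda z+\sqrt{1-\lambda^2}\,\xi ,$$
with $\eta,\xi\sim\mathcal N(0,1)$ and $\theta,\lambda\in(-1,1)$. The fixed offset $\kappa\ne0$ is a model mismatch, which may be as small as we like.

**Theorem 1.** *Under non-saturating training:*

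*(a) The line $\theta=\lambda$ is invariant, and on it $(\dot\theta,\dot\lambda)=+\nabla J$.*

*(b) From every initialization in $[0,1)^2$, the maximal solution tends to $(1,1)$, and every f-divergence tends to its supremum.*

*Proof of (a).* The means of $p$ and $q$ are $(0,\kappa)$ and $(\kappa,0)$ for all parameter values, and the covariances agree when $\theta=\lambda$. With the means fixed, the KL divergence between Gaussians is minimized over the first covariance when the covariances agree. Both KL gradients in (3) therefore vanish on the line. Exchanging $x$ and $z$ shows that $J(\theta,\lambda)=J(\lambda,\theta)$, so the line is invariant. ∎

Part (b) is proved in Appendix B.

Starting from $\theta=\lambda=0$, both KL divergences equal $\kappa^2$, so $J\le2\kappa^2$ by convexity. Saturating training preserves this bound forever. Non-saturating training makes the distributions mutually singular in the limit.

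The effect also appears in a model that contains an exact fit. Train the two offsets as well, with a small learning rate. Solutions depend continuously on that rate over finite times. Hence for any $\varepsilon>0$, a small enough initial offset and rate give a run on which total variation rises from below $\varepsilon$ to above $1-\varepsilon$.

### 3.3 Learned noise levels

Now let both samplers draw a context $c$ from the same fixed law, reveal it to the critic, and output
$$p(y\mid c)=\mathcal N(\mu(c),s^2I_K),\qquad q(y\mid c)=\mathcal N(\nu(c),t^2I_K).$$
The parameters are $\log s$, $\log t$ and those of the mean functions $\mu$ and $\nu$, which may be arbitrary networks.

**Theorem 2.** *Non-saturating training never increases $st$. Suppose that a run exists for all time and satisfies $r_0\le|\mu(c)-\nu(c)|\le r_1$ for all contexts and times, for some $r_0,r_1>0$. Then, whatever the initialization:*

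*(a) If the run is non-saturating, then $s,t\to0$ and every f-divergence tends to its supremum.*

*(b) If the run is saturating, then $J\to0$.*

The hypotheses hold, for example, when the means are distinct constants. The proof is in Appendix C.

## 4 Limits on all critic-based rules

A different pair of losses might avoid saturation and still share an objective. We now show that this requires large batches, even if the losses adapt to the batch or to the whole pushforward plot.

### 4.1 Rules and gain

A *rule* assigns to each pushforward plot a pair of weights $(\alpha,\beta)$ for use in (1), such that
$$w_p=\alpha\tilde p,\qquad w_q=\beta\tilde q$$
are integrable. A rule is *acyclic* if, on every model, no solution of (1) makes $(p,q)$ periodic and nonconstant. This is a minimal requirement for divergence minimization. It holds whenever some functional of $(p,q)$, even one that depends on the model, strictly decreases while the distributions move.

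A *batch-$n$ rule* draws $n$ independent samples from each side. It computes coefficients $U_1,\dots,U_n$ and $V_1,\dots,V_n$ from the $2n$ critic values, the plot and any independent randomness, subject to
$$\textstyle\sum_i|U_i|\le1,\qquad\sum_i|V_i|\le1.\tag{5}$$
Its updates are $-\sum_iU_i\nabla_\theta d(G_\theta(\eta_i))$ and $\sum_iV_i\nabla_\lambda d(H_\lambda(\xi_i))$. Up to scale, this covers all Lipschitz losses, clipped weights, softmax-normalized weights and rank-based weights.

The coefficient $U_i$ depends on $\eta_i$ only through its critic value $d_i$. So the expected update has the form (1), with
$$\alpha(r)=\textstyle\sum_i\mathbb E[U_i\mid d_i=r]\tag{6}$$
and likewise for $\beta$. These weights depend only on the plot, and $|\alpha|,|\beta|\le n$.

The *gain* at a plot is
$$\gamma=\min\{\mathbb E_p|\alpha(d)|,\ \mathbb E_q|\beta(d)|\}\in[0,1].$$
Condition (5) fixes the largest total weight a batch can apply, so $\gamma$ cannot be raised by changing the learning rate. Normalized in this way, the non-saturating rule has $U_i=\sigma(d_i)/n$. By Cauchy-Schwarz $\mathbb E_p\,\sigma(d)=\int p^2/(p+q)\ge1/2$, and the same holds on the other side, so $\gamma\ge1/2$.

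We call a plot *regular* if $\tilde p$ and $\tilde q$ are smooth positive densities with finite second moments and $(\log\tilde p)''$ is bounded. Two Gaussians with common covariance at Mahalanobis distance $\Delta>0$ have the regular plot $\mathcal N(\pm\Delta^2/2,\Delta^2)$, which we call a *Gaussian plot*.

### 4.2 Classification of rules

A rule is *reciprocal* at a plot if $w_p$ and $w_q$ are linearly dependent there. For positive continuous weights this means $\beta(r)=Ce^r\alpha(r)$. By (2), the rule then takes a gradient step on a single f-divergence, with one learning rate for each side. In every other case the dynamics can be arbitrary.

**Theorem 3.** *Suppose a rule is not reciprocal at a regular plot $(\tilde p,\tilde q)$. Let $Y$ be any smooth compactly supported vector field on $\mathbb R^N$.*

*(a) There is a model with $\theta,\lambda\in\mathbb R^N$ and $\theta\mapsto p_\theta$ injective such that, whenever $\theta=\lambda$, the plot is $(\tilde p,\tilde q)$ and*
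$$\dot\theta=\dot\lambda=Y(\theta).$$

*(b) For the non-saturating rule and any Gaussian plot, the model can be chosen so that, from every initialization, $|\theta-\lambda|=O(e^{-\tau})$ and $\dot\theta=Y(\theta)+O(e^{-\tau})$.*

*Proof of (a).* We move $\tilde p$ and $\tilde q$ by the same family of diffeomorphisms. This leaves the plot unchanged, and we tune the family to produce the required updates.

By linear independence, the map $\zeta\mapsto(\int\zeta w_p,\int\zeta w_q)$ from $C_c^\infty(\mathbb R)$ to $\mathbb R^2$ is onto. Choose $\zeta_1$ and $\zeta_2$ with images $(1,0)$ and $(0,1)$. Let $Z_k$ be an antiderivative of $\zeta_k$, and let $\Phi_k^v$ be the time-$v$ flow of the bounded vector field $Z_k$ on $\mathbb R$. Then
$$\partial_r\Phi_k^v(r)=\exp\int_0^v\zeta_k(\Phi_k^{v'}(r))\,\mathrm dv',\qquad Z_k(\Phi_k^v(r))=Z_k(r)\,\partial_r\Phi_k^v(r).\tag{7}$$

Each sampler draws and reveals a uniform label $\ell=(i,k,\epsilon)\in\{1,\dots,N\}\times\{1,2\}\times\{\pm1\}$. Define
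$$\varphi_{\ell,\theta}(r)=\Phi_k^{\epsilon v_{ik}(\theta)}(r)+\epsilon M\theta_i ,$$
where the constant $M$ and the functions $v_{ik}$ are chosen below. The first sampler outputs $\varphi_{\ell,\theta}(r)$ with $r\sim\tilde p$. The second outputs $\varphi_{\ell,\lambda}(r)$ with $r\sim\tilde q$.

When $\theta=\lambda$ the Jacobians cancel in the density ratio, so a sample has critic value $\log(\tilde p(r)/\tilde q(r))=r$. The plot is therefore $(\tilde p,\tilde q)$, and the rule uses the given weights. The critic is $\varphi_{\ell,\theta}^{-1}$, so by (7) the per-sample gradient on either side is
$$\frac{\nabla_\theta\varphi_{\ell,\theta}(r)}{\partial_r\varphi_{\ell,\theta}(r)}=\epsilon Z_k(r)\nabla v_{ik}+\frac{\epsilon M\,\mathbf e_i}{\partial_r\Phi_k^{\epsilon v_{ik}}(r)} .$$
The first term cancels on averaging over $\epsilon$. Put $\Gamma_k(v,r)=1/\partial_r\Phi_k^v(r)-1/\partial_r\Phi_k^{-v}(r)$. Then
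$$(\dot\theta_i,\dot\lambda_i)=\frac M{4N}F(v_{i1},v_{i2}),\qquad F(v_1,v_2)=\sum_{k=1}^2\int\Gamma_k(v_k,r)\,\big(-w_p(r),\,w_q(r)\big)\,\mathrm dr .$$

For $|v|\le1$, each $v$-derivative of $\Gamma_k$ is bounded uniformly in $r$, so $F$ is smooth. Since $\Gamma_k(0,r)=0$ and $\partial_v\Gamma_k(0,r)=-2\zeta_k(r)$, we have $F(0)=0$ and $DF(0)=\operatorname{diag}(2,-2)$. Thus $F$ has a smooth local inverse. For large $M$ we may set
$$(v_{i1},v_{i2})(\theta)=F^{-1}\Big(\tfrac{4N}M\big(Y_i(\theta),Y_i(\theta)\big)\Big),$$
which gives $\dot\theta=\dot\lambda=Y(\theta)$.

Finally, append independent outputs $\mathcal N(L\theta,I_N)$ and $\mathcal N(L\lambda,I_N)$ to the two samplers, for a constant $L\ge1$. This makes $\theta\mapsto p_\theta$ injective. The critic ignores these outputs when $\theta=\lambda$, so the calculation above is unchanged. ∎

Part (b) is proved in Appendix D by taking $L$ large.

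Choosing $Y$ with a nonconstant periodic orbit shows that **an acyclic rule is reciprocal at every regular plot**. In particular, among fixed positive continuous weights of at most exponential growth, only the f-GAN weights (2), up to learning rates, can be acyclic.

### 4.3 The batch size needed to avoid saturation

**Theorem 4.** *(a) Every acyclic batch-$n$ rule satisfies $\gamma\le\min\{1,n\omega\}$ at every regular plot.*

*(b) There is a batch-$n$ rule that strictly decreases $J$ whenever it moves and satisfies $\gamma\ge\frac13\min\{1,n\omega\}$ at every plot.*

*Proof.* (a) We may assume $\gamma>0$. By Theorem 3 the rule is reciprocal, so $|w_p|/\|w_p\|_1$ and $|w_q|/\|w_q\|_1$ are the same probability density $w$. Both norms are at least $\gamma$, and $|\alpha|,|\beta|\le n$. Hence
$$w\le\frac n\gamma\min\{\tilde p,\tilde q\}.$$
Integrating gives $\gamma\le n\omega$. The bound $\gamma\le1$ follows from (5).

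(b) Let $d_i$ and $d_i'$ be the critic values of the samples from $p$ and $q$. Normalize each saturating weight using the *other* samples in its batch:
$$U_i=\frac{\sigma(-d_i)}{1+\sum_{j\ne i}\sigma(-d_j)},\qquad V_i=\frac{\sigma(d'_i)}{1+\sum_{j\ne i}\sigma(d'_j)}.\tag{8}$$
Condition (5) holds because $\sigma\le1$. Each denominator is independent of its numerator, so (6) makes $\alpha$ a positive multiple of $\sigma(-d)$ and $\beta$ a positive multiple of $\sigma(d)$. Each side therefore follows a positive multiple of its negative gradient of $J$.

Let $h=\mathbb E_p\,\sigma(-d)=\mathbb E_q\,\sigma(d)=\int pq/(p+q)$, so that $\omega/2\le h\le\omega$. By Jensen's inequality,
$$\gamma\ge\frac{nh}{1+(n-1)h}\ge\frac{n\omega}{2+n\omega}\ge\tfrac13\min\{1,n\omega\}.\qquad∎$$

For a Gaussian plot, $\omega\le e^{-\Delta^2/8}$. An acyclic rule with gain $1/2$ then needs $n\ge\frac12e^{\Delta^2/8}$. This is exponential in the dimension if each coordinate has a fixed mismatch. With $p$ frozen, the result of Shannon et al. shows that $n=1$ suffices.

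The batch size requirement survives if (5) is weakened to $\sum_i\mathbb EU_i^2\le1$ and $\sum_i\mathbb EV_i^2\le1$. In that case (6) gives $\mathbb E_p\alpha^2\le n$ and $\mathbb E_q\beta^2\le n$. By Cauchy-Schwarz,
$$1=\Big(\int w\Big)^2\le h\int w^2\Big(\frac1{\tilde p}+\frac1{\tilde q}\Big)\le\frac{2n\omega}{\gamma^2}.\tag{9}$$

## 5 Discussion

We close with the scope of the results, their relation to earlier work, and their consequences for training.

### 5.1 Scope of the results

All four theorems concern expected updates in continuous time with an exact critic. Theorems 1 and 2 use ordinary Gaussian samplers. The models in Theorem 3 are built for the purpose. They rule out a guarantee that holds for every architecture, as the one-sided guarantee does, but they do not show how often a given architecture cycles.

Theorem 4 covers rules that reweight the gradients of a density ratio critic. It does not cover Wasserstein critics, or methods that differentiate an explicit decoder likelihood.

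### 5.2 Previous analyses

Arjovsky and Bottou (2017) wrote the one-sided objective as reverse KL minus a multiple of Jensen-Shannon, and worried that the second term pushes the distributions apart. Shannon et al. (2020) answered that the whole expression is a divergence, which also appears in Chu et al. (2020). That answer is complete when $p$ is fixed. Theorem 1 shows that the original worry is justified when both sides move, since the KL gradients can vanish and leave only the repulsive term.

Donahue et al. (2017, Appendix B) describe the label-swapped objective as having the same fixed point characteristics as the minimax one. Exact fits are fixed points of both. Theorem 1 shows that an arbitrarily small mismatch can separate their long-run behavior completely.

Shen et al. (2020) derive the encoder and decoder gradients of a general f-divergence from a logistic critic. This shows that reciprocal weights suffice. Theorem 3 supplies the converse, for arbitrary objectives and adaptive weights.

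Fedus et al. (2018) and Jolicoeur-Martineau (2018) question the divergence view largely on empirical grounds. Mescheder et al. (2018) and Hsieh et al. (2021) exhibit nonconvergence in min-max training, where the maximizing player is not at its best response. Here the critic is always optimal, and the minimax loss does descend $J$.

Several ideas used here have older sources. The wake-sleep algorithm (Hinton et al., 1995) is a classical case of an encoder and decoder following opposite KL divergences. Persistent motion caused by unequal mutual forces is studied in physics (Fruchart et al., 2021), from which we take the word "reciprocal". Andrade et al. (2021) showed that replicator dynamics in matrix games can approximate arbitrary flows. The role of overlap in two-sample reweighting, the optimality of logistic weights and the variance bound behind (9) go back to Bennett (1976). The new step in Theorem 4 is that acyclicity alone forces both sides to reweight to a common density.

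### 5.3 Practical implications

- In bidirectional training, a rising divergence estimate need not indicate a poor critic or a large step size.
- A stationary pushforward plot does not show convergence. In Theorem 3 the plot can be arbitrarily narrow and exactly constant while the encoder changes forever.
- Using the reverse KL loss on each side ($\alpha=\beta=1$) does not restore an objective, since these weights are not reciprocal. Nor does clipping f-GAN weights to a positive bounded interval.
- The label swap can act as a bias toward deterministic networks. This may sometimes be useful, since the saturating run in Theorem 2 obtains its small divergence by letting the noise grow without bound.
- When monotone progress is wanted, rule (8) has the best possible gain up to a factor of three. We have not tested it empirically.

## A Jensen-Shannon derivatives for Gaussians

**Lemma 5.** *Let $p$ and $q$ be Gaussians with diagonal covariances. Fix a coordinate in which their standard deviations are $s$ and $t$ and their means differ by $r\ge0$. Put $\psi=r\,\partial_rJ$. Then:*

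*(a) $(s\partial_s+t\partial_t)J=-\psi$, and $\psi>0$ if $r>0$.*

*(b) $|s\partial_sJ|$ and $|t\partial_tJ|$ are at most $12\big(\int\sqrt{pq}\big)^{1/2}$.*

*Proof.* Rescaling the coordinate leaves $J$ unchanged, which gives the identity in (a).

Place the mean of $q$ at $0$, and write the coordinate under $p$ as $r+s\eta$ with $\eta\sim\mathcal N(0,1)$. By (4), $\partial_rJ=\mathbb E_p[a(d)\eta]/s$. Fix the other coordinates and take $r,\eta>0$. The density $p$ is the same at $r+s\eta$ and $r-s\eta$, while $q$ is strictly smaller at the former. Since $a$ is strictly increasing, pairing $\eta$ with $-\eta$ gives $\partial_rJ>0$.

For (b), equation (4) gives
$$s\partial_sJ=\mathbb E_p[a(d)(\eta^2-1)]=-2\,\mathbb E_p[\log(1+q/p)(\eta^2-1)].$$
Apply Cauchy-Schwarz with $\log(1+u)\le4u^{1/4}$ and $\mathbb E(\eta^2-1)^2=2$. The bound for $t$ follows by symmetry. ∎

## B Proof of Theorem 1(b)

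Use the coordinates $y_1=(x+z-\kappa)/\sqrt2$ and $y_2=(z-x)/\sqrt2$. Then
$$p=\mathcal N(0,1+\theta)\otimes\mathcal N\big(\tfrac\kappa{\sqrt2},1-\theta\big),\qquad q=\mathcal N(0,1+\lambda)\otimes\mathcal N\big(-\tfrac\kappa{\sqrt2},1-\lambda\big).$$
Put $A=(1+\theta)(1+\lambda)$ and $B=(1-\theta)(1-\lambda)$. The formula for the Gaussian KL divergence turns (3) into
$$\dot\theta=-(\theta-\lambda)\Big(\frac1A+\frac1B\Big)+\partial_\theta J,\qquad\dot\lambda=(\theta-\lambda)\Big(\frac1A+\frac1B\Big)+\partial_\lambda J.\tag{10}$$

We show that $W=\frac12(1-\theta)^2+\frac12(1-\lambda)^2$ decreases. Let $S$ be the derivative of $J$ with respect to the log standard deviation of $y_1$ under $p$. By Lemma 5(a) with $r=0$, the corresponding derivative for $q$ is $-S$. Let $\psi>0$ be the quantity in Lemma 5 for $y_2$. The chain rule gives
$$(1-\theta)\partial_\theta J+(1-\lambda)\partial_\lambda J=\frac S2\Big(\frac{1-\theta}{1+\theta}-\frac{1-\lambda}{1+\lambda}\Big)+\frac\psi2=-\frac{S(\theta-\lambda)}A+\frac\psi2 .$$

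Since $\partial_{y_1}d=y_1(\theta-\lambda)/A$, gradient matching gives $S=(\theta-\lambda)I/A$, where
$$I=\int y_1^2\,\frac{2pq}{p+q}\le\int y_1^2\sqrt{pq}\le\frac{2A}{2+\theta+\lambda}.$$
The last step holds because $\sqrt{pq}$ is a Gaussian density times a constant at most $1$, and under that Gaussian $y_1$ is centered with variance $2A/(2+\theta+\lambda)$.

On $\{W\le1\}$ we have $\theta+\lambda\ge0$, so $I\le A$ and
$$-\dot W=(\theta-\lambda)^2\Big(\frac1A+\frac1B-\frac I{A^2}\Big)+\frac\psi2\ \ge\ \frac{(\theta-\lambda)^2}B+\frac\psi2>0.\tag{11}$$
The set $\{W\le1\}$ is therefore forward invariant. It contains $[0,1)^2$, and on it $\theta,\lambda\ge1-\sqrt2$.

Suppose that $W$ decreases to a limit $W_\infty>0$. On $\{W_\infty\le W\le1\}$, if $\theta\to1$ then $\lambda$ stays away from $1$. The ratio of the two variances of $y_2$ then tends to zero, so $\int\sqrt{pq}\to0$ uniformly. Lemma 5(b) gives $(1-\theta)\partial_\theta J\to0$, and (10) gives $(1-\theta)\dot\theta\to-1$. Thus $\dot\theta<0$ near this boundary, and $\theta$ stays away from $1$. The same holds for $\lambda$.

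The solution is then confined to a compact subset of $(-1,1)^2$, so it exists for all time. On that set $\psi$ has a positive lower bound, and (11) forces $W\to-\infty$, a contradiction.

Hence $W\to0$. The two laws of $y_2$ concentrate at the distinct points $\pm\kappa/\sqrt2$, so $\omega\to0$. By §2.2, every f-divergence tends to its supremum. ∎

## C Proof of Theorem 2

Write $\theta=\log s$, $\lambda=\log t$ and $u=\theta-\lambda$. We have $J=\mathbb E_c\,j(r(c),s,t)$, where $r(c)=|\mu(c)-\nu(c)|$ and $j$ is the value of $J$ for the two conditional Gaussians. Rotate the mean difference onto one axis and sum Lemma 5 over the coordinates. This gives
$$(\partial_\theta+\partial_\lambda)J=-\mathbb E_c\psi,\qquad|\partial_\theta J|,\ |\partial_\lambda J|\le12K,$$
with $\psi=r\partial_rj\ge0$. By continuity, $\psi$ has a positive lower bound when $r\in[r_0,r_1]$ and $(\theta,\lambda)$ lies in a compact set.

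*Non-saturating training.* Equation (3) reads
$$\dot\theta=-2K(e^{2u}-1)+\partial_\theta J,\qquad\dot\lambda=-2K(e^{-2u}-1)+\partial_\lambda J .$$
Therefore, however the means move,
$$\dot\theta+\dot\lambda=-8K\sinh^2u-\mathbb E_c\psi\le0,\qquad|\dot u+4K\sinh2u|\le24K .$$
The first relation shows that $st$ never increases. The second keeps $u$ bounded.

If $\theta+\lambda$ were bounded below, then $(\theta,\lambda)$ would stay in a compact set. On that set $\theta+\lambda$ falls at a rate bounded away from zero, a contradiction. So $s,t\to0$. Since $r(c)\ge r_0$, we obtain $\omega\to0$, which proves (a).

*Saturating training.* Now $J$ is nonincreasing and starts below its supremum $4\log2$. By Lemma 5(a), $J\ge j(0,s,t)$, and $j(0,s,t)\to4\log2$ as $|u|\to\infty$. Hence $u$ stays bounded. Also $\dot\theta+\dot\lambda=\mathbb E_c\psi$, so the same compactness argument gives $s,t\to\infty$.

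Gradient descent on $J\ge0$ has $\int_0^\infty(\partial_\theta J)^2\,\mathrm d\tau<\infty$. Choose times tending to infinity along which $\partial_\theta J\to0$ and $u\to u_*$. We have $j(r,s,t)=j(r/t,e^u,1)$, and $r(c)/t\to0$ uniformly. It follows that $s\partial_sj=0$ at $(0,e^{u_*},1)$.

By (4), this derivative is the covariance of $a(d)$ and $|\eta|^2$, where $y=s\eta$ and $\eta\sim\mathcal N(0,I_K)$. If $u_*\ne0$, then $d$ is a strictly monotone function of $|\eta|^2$ and the covariance is nonzero. So $u_*=0$ and $J\to0$ along these times. Monotonicity of $J$ proves (b). ∎

## D Proof of Theorem 3(b)

The non-saturating rule has $w_p/w_q=e^{2r}$, so it is not reciprocal and the construction in (a) applies. Put $u=\theta-\lambda$. Below, $C$ denotes constants independent of $L$, $\theta$ and $\lambda$.

The critic splits as $d=d_0+d_1$, where $d_1$ comes from the appended Gaussian outputs. At a sample $L\theta+\xi$ from the first sampler,
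$$d_1=Lu\cdot\xi+\tfrac12L^2|u|^2,$$
and the per-sample gradient of $d_1$ is $L^2u$. Hence
$$\dot\theta=-L^2u\,\mathbb E_p\alpha+R,\qquad R=-\mathbb E\big[\alpha(d_0+d_1)\,\partial_yd_0(y)\,\nabla_\theta\varphi_{\ell,\theta}(r)\big],$$
where $y=\varphi_{\ell,\theta}(r)$ and $r\sim\tilde p$. By part (a), $R=Y(\theta)$ when $u=0$. We bound the change in $R$ when $u\ne0$.

Let $\chi_\lambda=\varphi_{\ell,\lambda}^{-1}$. The functions $Z_k$ and $v_{ik}$ are bounded with bounded derivatives of every order. So $\nabla_\theta\varphi_{\ell,\theta}$ is bounded, every derivative of $\chi_\lambda(y)$ of positive order in $(\lambda,y)$ is bounded, and $\partial_y\chi_\lambda$ is bounded away from zero. In particular $|\chi_\lambda(y)-r|\le C|u|$.

The second sampler has conditional log density $\log\tilde q(\chi_\lambda(y))+\log\partial_y\chi_\lambda(y)$, and $\log\tilde q$ is quadratic. Comparing with the case $\lambda=\theta$ gives
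$$|d_0(y)-r|\le C(1+|r|)|u|+C|u|^2,\qquad|\partial_yd_0(y)-\partial_y\chi_\theta(y)|\le C(1+|r|)|u| .$$
The weight $\alpha=2\sigma$ is bounded and Lipschitz. Using $\min\{1,x^2\}\le x$ for $x\ge0$, we obtain
$$|\alpha(d_0+d_1)-\alpha(r)|\le CL|u|\,(1+|r|+|\xi|).$$
Taking expectations gives $|R-Y(\theta)|\le CL|u|$. The same argument for the second sampler gives
$$\dot\lambda=L^2u\,\mathbb E_q\beta+R',\qquad|R'-Y(\lambda)|\le CL|u|.$$

By the Cauchy-Schwarz bound in §4.1, both $\mathbb E_p\alpha$ and $\mathbb E_q\beta$ lie in $[1,2]$. Since $Y$ is Lipschitz,
$$\tfrac12\tfrac{\mathrm d}{\mathrm d\tau}|u|^2\le(-2L^2+CL)|u|^2\le-|u|^2$$
for large $L$. Therefore $|u(\tau)|\le e^{-\tau}|u(0)|$ and $|\dot\theta-Y(\theta)|\le(2L^2+CL)|u|$. The velocities are bounded, so the solution exists for all time. ∎
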